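# Complexity of Bayesian Congestion Games with Marginal Beliefs: One Incident-Prone Link versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Amin, and Schwartz (2016) solve in closed form a routing game on two parallel routes, one of which is prone to incidents. Their uninformed players hold marginal beliefs: they know the distributions of the state and of the informed players' signal, but treat the two as independent. We determine how far this game remains solvable on general directed networks with one origin–destination pair, affine costs, and a perfectly accurate signal. With one incident-prone link, an exact Bayesian Wardrop Equilibrium can be computed in polynomial time. With two, the problem is PPAD-complete. This holds for every fixed informed fraction in $(0,1)$, and for every fixed state distribution that gives positive probability to each incident and to the absence of both. Even one incident-prone link can produce exponentially many equilibria with different social costs, and it is NP-hard to compute the lowest social value of information among them. The hard networks have directed cycles and slopes of exponentially different magnitudes.

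*Key words:* value of information, marginal beliefs, Wardrop equilibrium, PPAD

## 1. Introduction

This article concerns the limits of predicting route choices when only some commuters are told about traffic incidents. To evaluate a traveler information system, one must know how its subscribers respond to a report and how everyone else responds to the subscribers. The second response depends on what the uninformed believe about the informed.

Liu, Amin, and Schwartz (2016) propose that uninformed commuters know how often an incident occurs and how often one is reported, but do not connect the two events. We call these *marginal beliefs*. For two parallel routes, only one of which is prone to incidents, they describe the equilibrium by four explicit regimes and derive the individual and social values of information. The restriction is adopted for ease of exposition. We therefore ask: *on a general network, how many incident-prone links can an efficiently computable description of the equilibrium accommodate?*

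The study of partially informed traffic goes back to Arnott, de Palma, and Lindsey (1991) and Mahmassani and Jayakrishnan (1991). Wu, Liu, and Amin (2017) analyze variants of the two-route game. Wu, Amin, and Ozdaglar (2021) treat general networks when all beliefs derive from the true joint distribution of states and signals. Their game has a convex potential and unique equilibrium costs, and for affine costs it is a convex quadratic program. That theory does not cover marginal beliefs, which are a form of the correlation neglect studied by Eyster and Rabin (2005) and Jehiel (2005).

A second line of work concerns players with different cost functions. Meunier and Pradeau (2019) give algorithms for affine multiclass equilibria. Klimm and Warode (2020) prove that the problem is PPAD-complete, already for two classes. Theirs is the closest earlier lower bound. It encodes a bimatrix game in class-specific costs on a number of links that grows with the instance. In the present game, all players have the same costs, origin, and destination, and marginal beliefs misprice only the incident-prone links.

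Our proofs use several earlier ideas. Mehta (2014), building on Chen and Deng (2009), shows that two-dimensional piecewise-linear fixed points are PPAD-hard. Her work and that of Fearnley et al. (2024) evaluate circuits by optimization with rapidly decreasing weights. Itai (1978) encodes linear equations by two commodities on shared links. Adsul et al. (2011) solve rank-one games by bisection over a family of convex programs. The main new ingredient here is a variant of the network of Braess (1968) in which a single incident-prone link does two jobs. It sends the two populations through a subnetwork in opposite directions, and it makes the uninformed flow copy the informed flow without any reaction in return.

We obtain three results.

1. With one incident-prone link, an exact equilibrium is computable in polynomial time on any network (Theorem 1).
2. With two, the problem is PPAD-complete, for independent as well as perfectly correlated incidents (Theorem 2). Hence no system of regimes and formulas for that case can be evaluated in polynomial time, unless all of PPAD can be solved in polynomial time. The construction also shows that two-class traffic assignment is PPAD-hard when the classes, each with its own origin and destination, disagree on only two links (Corollary 1).
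3. With one incident-prone link, the values of information are already not determined by the informed fraction. They can take exponentially many values, and the lowest social value is NP-hard to compute (Theorem 3).

The lower bounds concern exact equilibria, perfect signals, and networks with cycles and widely spread slopes. They make no claim about parallel routes.

Sections 2 and 3 define the environment and the game. Sections 4 and 5 treat one and two incident-prone links. Section 6 examines the value of information, and Section 7 concludes.

## 2. Modeling Environment

### 2.1. Random Incidents

A nonatomic demand $D$ travels from $o$ to $d$ in a directed network, in which parallel links are allowed. A route is a simple $o$–$d$ path. Links $e_1,\dots,e_k$ are *incident-prone*, and the state is $\theta\in\{\mathbf n,\mathbf a\}^k$. Under load $f$, link $e$ costs
$$\ell_e^\theta(f)=\alpha_e^\theta f+\beta_e,\qquad \alpha_e^\theta,\beta_e\ge0 .$$
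The slope of $e_i$ depends only on $\theta_i$, and is at least as large under $\mathbf a$ (incident) as under $\mathbf n$ (normal). All other slopes are independent of the state. Every directed cycle has positive total free-flow time.

We write $p_i=\Pr(\theta_i=\mathbf a)$ and $p=p_1$, and let $p_0$ be the probability that no incident occurs. States of probability zero are discarded. All data are rational and encoded in binary, and $k\le2$.

### 2.2. Heterogeneous Information

Population H has demand $\lambda D$, where $0<\lambda<1$, and observes the state. Population L has demand $(1-\lambda)D$ and observes nothing. It assigns probability $\Pr(\theta)\Pr(\theta')$ to the event that the state is $\theta$ and H has been told $\theta'$. These are the beliefs under which Liu, Amin, and Schwartz (2016, Section 6) compute the value of information.

## 3. Bayesian Routing Game

### 3.1. Equilibrium and Costs

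The *types* are L and $(\mathrm H,\theta)$ for each state $\theta$. They choose $o$–$d$ flows $x$ and $y^\theta$, which give loads $f^\theta=x+y^\theta$. Type $(\mathrm H,\theta)$ perceives the true cost $\ell_e^\theta(f_e^\theta)$. Type L perceives
$$\sum_{\theta,\theta'}\Pr(\theta)\Pr(\theta')\,\ell_e^\theta(f_e^{\theta'})=\mathbb E[\alpha_e]\,\mathbb E[f_e]+\beta_e=\mathbb E[\ell_e(f_e)]-\operatorname{Cov}(\alpha_e,f_e).\tag{1}$$
The covariance vanishes except on incident-prone links.

**Definition 1.** A *Bayesian Wardrop Equilibrium* (BWE) is a profile in which each type uses only routes of least perceived cost.

Let $C^{\mathrm H}$ and $C^{\mathrm L}$ be the true expected costs per player in a BWE. The social cost is $\bar C=\lambda C^{\mathrm H}+(1-\lambda)C^{\mathrm L}$. Let $C^0$ be the cost when nobody is informed, that is, the Wardrop cost for the mean slopes. The *relative value* of information is $V=C^{\mathrm L}-C^{\mathrm H}$, and its *social value* is $W=C^0-\bar C$.

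Convex quadratic programs can be solved exactly in polynomial time (Kozlov, Tarasov, and Khachiyan 1980). In particular, $C^0$ is computable in polynomial time.

### 3.2. Approximate and Exact Equilibria

Call a profile a *$\xi$-equilibrium* if each type's flow has minimum cost for some link costs within $\xi$ of those that the type perceives.

**Lemma 1.** *For each game one can compute $\xi_0>0$, of polynomial bit length, such that any $\xi_0$-equilibrium can be converted into a BWE in polynomial time.*

*Proof of Lemma 1.* By linear programming duality, each type has node potentials for which its reduced approximate costs are nonnegative and vanish on the support of its flow. Fix these supports and require zero flow outside them. The remaining conditions are linear in the flows, the approximate costs, the potentials, and $\xi$.

Minimize $\xi\ge0$ subject to these conditions. The size of this linear program is polynomial in the size of the game, so its value is either zero or at least $2^{-\mathrm{poly}}$. Choose $\xi_0$ below this bound. The value is then zero. Since cycles have positive cost, the optimal flows decompose into routes of least perceived cost. ∎

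Adding $\xi_0/D$ to all slopes gives a game whose BWE are $\xi_0$-equilibria of the original. Thus finding a BWE reduces to the case of strictly positive slopes, with the same incident-prone links.

**Lemma 2.** *Finding a BWE is in PPAD.*

*Proof of Lemma 2.* Finding a point that is moved by at most $\delta$ under a polynomial-time computable Lipschitz self-map of a cube is in PPAD, with $\delta$ and the Lipschitz constant given in binary (Papadimitriou 1994, Etessami and Yannakakis 2010).

Let $Q$ be the polytope of profiles whose coordinates are at most $2D$, and let $c(q)$ be the vector of perceived link costs. On the cube with sides $[0,2D]$, consider the map $q\mapsto q'=\operatorname{Proj}_Q(q-c(q))$. The point $q'$ minimizes the linear cost $c(q)+q'-q$ over $Q$.

Suppose $\|q'-q\|$ is below a suitable bound $2^{-\mathrm{poly}}$. Then this linear cost is within $\xi_0$ of $c(q')$ and is positive on every cycle. The flows in $q'$ are therefore acyclic, the bounds $2D$ are slack, and Lemma 1 applies. ∎

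## 4. Equilibrium with One Incident-Prone Link

When $k=1$, the error in (1) is a single number. We treat it as a toll on population L and search for a toll that reproduces itself.

**Theorem 1.** *With one incident-prone link, an exact BWE can be computed in polynomial time.*

*Proof of Theorem 1.* We may assume that all slopes are positive. For $t\ge0$, minimize
$$\sum_\theta\Pr(\theta)\sum_e\Big(\tfrac12\alpha_e^\theta (f_e^\theta)^2+\beta_ef_e^\theta\Big)+t\,x_{e_1}\tag{2}$$
over all profiles. At a minimizer, each informed type minimizes its true cost, and L minimizes its true expected cost plus a toll $t$ on $e_1$. The loads are unique and at most $D$. If only one state has positive probability, $t=0$ gives a BWE, so assume $0<p<1$.

Put $\Delta=\alpha_{e_1}^{\mathbf a}-\alpha_{e_1}^{\mathbf n}$ and
$$B(t)=-\operatorname{Cov}(\alpha_{e_1},f_{e_1})=p(1-p)\Delta\,(f_{e_1}^{\mathbf n}-f_{e_1}^{\mathbf a}).$$
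By (1), the minimizer is a $|B(t)-t|$-equilibrium.

Each informed type could use the other's flow. Adding the two resulting inequalities gives
$$\sum_e\alpha_e^{\mathbf n}(f_e^{\mathbf n}-f_e^{\mathbf a})^2\le\Delta f_{e_1}^{\mathbf a}(f_{e_1}^{\mathbf n}-f_{e_1}^{\mathbf a}).$$
Hence $f_{e_1}^{\mathbf n}\ge f_{e_1}^{\mathbf a}$, and $0\le B(t)\le\Delta D$.

If tolls $t$ and $\tilde t$ give loads $f$ and $\tilde f$, adding their first-order conditions yields
$$\sum_\theta\Pr(\theta)\sum_e\alpha_e^\theta(f_e^\theta-\tilde f_e^\theta)^2\le D|t-\tilde t|.$$
Thus $|B(t)-B(\tilde t)|\le K|t-\tilde t|^{1/2}$, where $K$ has polynomial bit length.

Bisect $[0,\Delta D]$, maintaining an interval $[t^-,t^+]$ with $B(t^-)\ge t^-$ and $B(t^+)\le t^+$. When its length is $\delta$,
$$0\le B(t^-)-t^-\le K\sqrt\delta+\delta.$$
After polynomially many steps, Lemma 1 applies. ∎

The theorem also covers a noisy binary signal for H. One replaces the states by the signals, and the slopes by their posterior means.

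## 5. Equilibrium with Two Incident-Prone Links

In this section we build a network whose equilibria encode the fixed points of a given map. We fix $\lambda$ and a state distribution with $p_0,p_1,\dots,p_k>0$. The construction is given for both $k=2$ and $k=1$, since the latter is needed in Section 6.

### 5.1. Programs

Let $[z]$ denote the truncation of $z$ to $[0,1]$. A *program* has inputs $z_1,z_2\in[0,1]$ and gates
$$z_j=\Big[c_j+\sum_{1\le i<j}w_{ji}z_i\Big],\qquad \sum_i|w_{ji}|\le2,\quad |c_j|\le3,\qquad j=3,\dots,N,$$
where $N\ge4$. It computes the map $F(z_1,z_2)=(z_N,z_{N-1})$, which is $2^N$-Lipschitz in the maximum norm.

A *linear circuit* uses rational constants, additions, maxima, and multiplications by rational constants. Finding an exact fixed point of a map $[0,1]^2\to[0,1]^2$ given by a linear circuit is PPAD-hard (Mehta 2014, Theorem 14 of the arXiv version).

**Lemma 3.** *Any such circuit can be converted in polynomial time into a program for the same map. Given a program and $\delta>0$ in binary, it is PPAD-hard to find $z$ with $\|F(z)-z\|_\infty\le\delta$.*

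*Proof of Lemma 3.* All values in the circuit are bounded in absolute value by some power of two $R$ of polynomial bit length. Encode a value $v$ as $\frac12+\frac{v}{4R}$. On encoded values:

- addition is $z+z'-\frac12$;
- the maximum is $z+[z'-z]$;
- multiplication by $\zeta$ with $|\zeta|\le2$ is $\frac12+\zeta(z-\frac12)$.

A larger multiplier is a product of polynomially many factors with absolute values in $[1,2]$. To decode an output, subtract $\frac12$ and double $\log_2(4R)$ times.

Given an approximate fixed point, record which linear piece each gate uses there. Minimizing $\|F(z)-z\|_\infty$ over the inputs that use these pieces is a linear program of polynomial size. As in Lemma 1, its value is zero if $\delta$ is below a suitable bound $2^{-\mathrm{poly}}$. ∎

We also turn the inputs into gates, with $c_1=c_2=0$. Gate 1 reads a new variable $z_0$, with $w_{10}=1$. If $k=2$, gate 2 is a *return gate* with $w_{2,N-1}=1$. If $k=1$, gate 2 reads nothing. Gates other than a return gate are *ordinary*.

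### 5.2. The Network

The network consists of a *module*, which evaluates the gates, and a *frame*, which returns $z_N$ to $z_0$. For a small $\varepsilon>0$, set $m=\lceil2/p_0\rceil$, $\tau_j=\varepsilon^{2j+1}$, and
$$(\sigma_j,\kappa_j)=\begin{cases}(\varepsilon^{2j},\,1-p)&\text{for an ordinary gate},\\(\varepsilon^{2N+2},\,p_0)&\text{for a return gate}.\end{cases}$$

**Level links.** The module contains the following links, each with its own two end nodes.

- For each $w_{ji}\ne0$, there are $m$ *sensors* that read $z_i$ for gate $j$. Each costs $\sigma_j\omega f$, where $\omega=|w_{ji}|/(m\kappa_j)\le1$.
- For each $j$, there is a *gate link* of cost $\tau_jf$. The exception is the return gate, whose gate link is $e_2$. It costs $0$ if $\theta_2=\mathbf n$ and $\tau_2f/p_2$ if $\theta_2=\mathbf a$.
- There is one *output link*, of cost $\varepsilon^{2N+2}f$.

Assign consecutive integer heights $0,1,\dots,h$ to the following objects, one height per object, in this order:
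$$s,\quad\text{sensors of }z_0,\quad b,\quad\text{other sensors},\quad\text{gate links},\quad\text{output link},\quad u_1,\dots,u_N,\quad u.$$
Here $s,b,u_1,\dots,u_N,u$ are additional nodes. Both ends of a level link have the height of that link. Now define
$$A=\frac{\min\{\lambda,1-\lambda\}}{100},\qquad S=\Big\lceil\frac h{pA}\Big\rceil,\qquad\gamma=\frac{9pAS}{1+pA},\qquad D=12S-\gamma+\frac{3S}A .$$
Each population has demand at least $300S$, and
$$A\le\tfrac1{200},\qquad S\ge200h,\qquad 2h<\gamma<\tfrac S{20},\qquad\gamma=pA(9S-\gamma).\tag{3}$$

Every other module link costs the absolute height difference of its ends plus an *excess*, which is zero unless specified. The excess of a level link is its whole cost. Connections enter a level link at its tail and leave at its head.

**Ascending links.**

- For each sensor of gate $j$, one link leads from $s$ to the sensor, and another leads from the sensor to gate link $j$. The first has excess $\sigma_j((1-\omega)f-\omega\nu)$, where $\nu=2S+1$ for sensors of $z_0$ and $\nu=1$ otherwise.
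- From $s$ and from each gate link, a link leads to the output link.
- An *exit link* leads from the output link to $u$. Its excess is $\varepsilon^{2N+2}(P(f-S)-S-1)$.

In the actual network, $P\equiv0$. For use in Section 6, Propositions 1–3 allow any continuous nondecreasing $P$ with $|P|\le2$ and $P(0)\le0\le P(1)$.

An ascending $s$–$u$ path either goes straight to the output link or first passes one sensor and its gate link. We call the former the *direct ascent* and the latter a *strand*. There are fewer than $h$ strands.

**Descending links.**

- For each $j$, a *pin* $(u,u_j)$ has excess $\varepsilon(f-1)$.
- Two *tracks* lead from $u_j$ to $b$, each passing its level links in order of decreasing height. The positive track passes gate link $j$ and the sensors that read $z_j$ with a positive weight. The negative track passes the sensors that read $z_j$ with a negative weight and, if $j=N$, the output link.
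- The first link of the positive track has excess $-\tau_j\big(c_j+\sum_i\max\{w_{ji},0\}\big)$.
- A link leads directly from $u$ to $b$, and a single path leads from $b$ down through the sensors of $z_0$ to $s$.

**The frame.** Add nodes $o,v,d$. The *main route* is $o\to u\to v\to d$. Its first and last links cost $f$. Its middle link is $e_1$, which costs $0$ if $\theta_1=\mathbf n$ and $Af$ if $\theta_1=\mathbf a$. We call these states *clear* and *blocked*, respectively.

Five links of constant cost create five *detours*, each replacing the segment of the main route between its endpoints.

| Detour | Path | New link | Cost of the new link |
|---|---|---|---|
| 1 | $o\to s$, then ascend to $u$ | $(o,s)$ | $D-2S-h$ |
| 2 | $v\to d$ | a second link $(v,d)$ | $D-5S$ |
| 3 | $o\to v$ | $(o,v)$ | $D-S$ |
| 4 | descend from $u$ to $s$, then $s\to d$ | $(s,d)$ | $D-5S+\gamma-h$ |
| 5 | $o\to d$ | $(o,d)$ | $2D-7S$ |

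The number of links and the demand $D$ are polynomial in $N$. Below, $O(\varepsilon)$ denotes a quantity bounded in absolute value by $\varepsilon$ times a polynomial in $N$. The polynomial depends only on $\lambda$ and the state distribution. We assume that $\varepsilon$ is below a sufficiently small inverse polynomial in $N$. Every excess is $O(\varepsilon)$, so all free-flow times are nonnegative and every cycle has positive free-flow time.

### 5.3. Equilibrium Characterization

Fix a BWE. A path that crosses the module using both ascending and descending links costs at least $h+2-O(\varepsilon)$. A monotone crossing costs $h+O(\varepsilon)$, so only monotone crossings are used. The route $o\to s\to d$ is also unused, because it costs $\gamma-2h>0$ more than detour 5. Every used route is therefore the main route with some segments replaced by detours.

In a given state, let $g_i$ be the total flow on detour $i$, and put
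$$I=g_1+g_3+g_5-2S,\qquad J=g_2+g_4+g_5-5S,\qquad G=g_3+g_4+g_5 .$$
The three main links cost $D-2S-I$, $\ell$, and $D-5S-J$. In a clear state $\ell=0$, and in a blocked state
$$\ell=A(D-G)=3S+A(12S-\gamma-G).\tag{4}$$

Let $\varphi$ and $\psi$ be the least total excesses of an ascent and of a descent. Both are $O(\varepsilon)$. The least cost of detour $i$, minus the cost of the segment it replaces, is
$$r_1=I+\varphi,\quad r_2=J,\quad r_3=I+S-\ell,\quad r_4=J+\gamma-\ell+\psi,\quad r_5=I+J-\ell.\tag{5}$$
Let superscripts $\mathbf n$ and $\mathbf a$ denote conditional means over clear and blocked states. By (1), the corresponding differences perceived by L are
$$r_i^{\mathrm L}=\mathbb E[r_i]-t\,\mathbf 1_{\{i\ge3\}}+O(\varepsilon),\qquad t=p(1-p)A(G^{\mathbf a}-G^{\mathbf n}).\tag{6}$$

The first proposition identifies the detours that each type can take. In a clear state, only H ascends the module and only L descends it.

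**Proposition 1 [Separation].** *Every type uses the main route. Hence each type perceives $r_i\ge0$, with equality on the detours it uses. Moreover:*

1. *L uses no detour other than 4. Denote its flow there by $X$.*
2. *In a clear state, H avoids detours 3 and 4.*
3. *In a blocked state, H uses exactly detours 3 and 4, with $g_3=4S+O(\varepsilon)$ and $g_4=8S-\gamma+O(\varepsilon)$.*

*Finally,*
$$r_4^{\mathrm L}=(1-p)\big(J^{\mathbf n}+pA(X+g_5^{\mathbf n}-3S)\big)+O(\varepsilon).\tag{7}$$

*Proof of Proposition 1.* A type uses detour $i$ only if it perceives $r_i\le0$. Every type perceives a cost of at most $AD\le4S$ on $e_1$. By (5), $r_i\le0$ then implies $g_i\le9S$. For L this argument bounds the mean of $g_i$, and hence L's own flow. So $g_i\le9S$ in every state. The detours carry at most $45S$ in total, and every type must use the main route.

In a blocked state, $G\le27S$, so (4) gives $\ell\ge2.9S$. The inequalities $r_3,r_4\ge0$ give
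$$I\ge1.9S,\qquad J\ge\ell-\gamma-\psi\ge2.8S.$$
Hence $r_1,r_2,r_5\ge S$, and H avoids these three detours.

In a clear state, $r_3=r_1+S-\varphi\ge S-O(\varepsilon)$ and $r_4=r_2+\gamma+\psi>0$. This proves item 2.

Since $|t|\le27Ap(1-p)S\le p(1-p)S/4$, equation (6) yields
$$r_1^{\mathrm L},\,r_2^{\mathrm L},\,r_5^{\mathrm L}\ge\tfrac34pS-O(\varepsilon)>0,\qquad r_3^{\mathrm L}\ge\tfrac34(1-p)S-O(\varepsilon)>0 .$$
This proves item 1.

In a clear state, $r_4\ge J\ge X-5S$. If $X>0$, then
$$0=r_4^{\mathrm L}\ge(1-p)(X-5S-S/4)-O(\varepsilon).$$
So $X<6S$ in all cases. In a blocked state we now have $g_1=g_2=g_5=0$, and therefore $g_3=I+2S>0$ and $g_4=J+5S>X$. Thus H uses both detours, and $r_3=r_4=0$. This gives
$$g_3=\ell+S,\qquad g_4=\ell+5S-\gamma+O(\varepsilon).$$
Substitution in (4) gives $\ell=3S+O(\varepsilon)$, which proves item 3.

Finally, $G^{\mathbf a}=12S-\gamma+O(\varepsilon)$, $G^{\mathbf n}=X+g_5^{\mathbf n}$, and $\mathbb E[r_4]=(1-p)(J^{\mathbf n}+\gamma)+O(\varepsilon)$. Inserting these in (6) and using $\gamma=pA(9S-\gamma)$ gives (7). ∎

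From now on, let $z_j$ and $z_j'$ be L's flows on the positive and negative tracks of gate $j$. Define $z_0$ as the unique solution of
$$z_0+P(z_0)=1-z_N'.\tag{8}$$

The next proposition shows how the frame transmits $z_0$. In clear states, H holds $g_1+g_5$ at $2S$. The load on $e_1$ costs nothing in these states, but L believes that it matters and holds $X+g_5$ near $3S$. As a result, $X$ copies $g_1$.

**Proposition 2 [Feedback].** *Every pin has load at most $1+O(\varepsilon)$ in every state, and $-O(\varepsilon)\le z_0\le1$. In each clear state, $I=J=0$, $g_1=S+z_0$, and H uses detour 5 and the direct ascent. Moreover,*
$$X=2S+z_0+O(\varepsilon).$$

*Proof of Proposition 2.* The excess of a track is $O(\varepsilon^3)$. Comparing with the link $(u,b)$, a type uses a pin only if it perceives a load of at most $1+O(\varepsilon)$ there. For L, the perceived load is the mean load, which is at least its own flow. This proves the bound on pins. The bounds on $z_0$ follow from (8) and the assumptions on $P$.

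Since $J=r_2\ge0$, and $r_4^{\mathrm L}=0$ whenever $X>0$, equation (7) gives $X\le3S+O(\varepsilon)$.

Fix a clear state. The direct ascent has excess
$$\varphi_0=\varepsilon^{2N+2}\big(g_1-S+P(g_1-S)-(1-z_N')\big),$$
which has the sign of $g_1-S-z_0$. If $g_5>0$, then $I+J=0$, so $I\le0$ and $0\le r_1\le\varphi_0$. Consequently,
$$g_5>0\quad\Longrightarrow\quad g_1\ge S+z_0\ \text{ and }\ g_5\le S-z_0.\tag{9}$$
In all cases, then, $g_5\le S+O(\varepsilon)$. The inequality $J=g_2+X+g_5-5S\ge0$ now forces $g_2>0$, so $J=0$.

This holds in every clear state. By (7) and $r_4^{\mathrm L}\ge0$, we get $X\ge2S-O(\varepsilon)>0$. Hence $r_4^{\mathrm L}=0$, and
$$X=3S-g_5^{\mathbf n}+O(\varepsilon).\tag{10}$$

Consider a strand of gate $j$ in a clear state. Let $y$ be its flow, and let $\chi$ be L's flow on its sensor, so that $\chi$ is $z_i$, $z_i'$, or $X$. The strand's cost minus that of the direct ascent is
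$$\sigma_j\big(y-\omega(\nu-\chi)\big)+(\text{cost of gate link }j).\tag{11}$$
Since $\nu-\chi\le1+O(\varepsilon)$, a used strand has $y\le1+O(\varepsilon)$. The strands therefore carry less than $2h<S/2$ in total. Whenever $g_1>S/2$, the direct ascent is used, and $0=r_1=I+\varphi_0$.

If $g_5=0$, then $r_5=I\ge0$ gives $g_1\ge2S$. Then $I+\varphi_0>0$, a contradiction. So $g_5>0$ and $I=0$. By (9), $g_1>S/2$, so the direct ascent is used and $\varphi_0=0$. Thus $g_1=S+z_0$ and $g_5=S-z_0$, and (10) completes the proof. ∎

It remains to check that the module evaluates the gates.

**Proposition 3 [Gates].** *For $j=1,\dots,N$,*
$$z_j+z_j'=1+O(\varepsilon),\qquad z_j=\Big[c_j+\sum_iw_{ji}z_i\Big]+O(\varepsilon).\tag{12}$$
*Consequently, with $\hat z=([z_0],[z_2])$,*
$$\big(z_0+P(z_0),\ z_{N-1}\big)=F(\hat z)+2^NO(\varepsilon).\tag{13}$$

*Proof of Proposition 3.* Since $X>2N$, the pins cannot carry all of $X$, and L uses the link $(u,b)$. Each pin therefore has mean load at least $1-O(\varepsilon)$. Its load is at most $1+O(\varepsilon)$ in every state and equals $z_j+z_j'$ in clear states. This proves the first equation of (12). It also shows that H puts only $O(\varepsilon)$ on any track.

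It follows that $\nu-\chi=1-z_i+O(\varepsilon)$ on a sensor with $w_{ji}>0$, where the case $i=0$ uses Proposition 2. On a sensor with $w_{ji}<0$, we have $\nu-\chi=z_i+O(\varepsilon)$. Both quantities are at least $-O(\varepsilon)$.

Strands are empty in blocked states. In a clear state the direct ascent is used, so (11) is nonnegative, and it vanishes if $y>0$. There are three cases.

- For an ordinary gate, the gate link costs $\sigma_jO(\varepsilon)$. Hence $y=\omega(\nu-\chi)+O(\varepsilon)$.
- For the return gate with $\theta_2=\mathbf n$, the gate link costs zero, and the same formula holds.
- For the return gate with $\theta_2=\mathbf a$, the gate link costs at least $\tau_2y$. Hence $y\le\sigma_2/\tau_2=O(\varepsilon)$.

For either kind of gate, $\mathbb E[y]=\kappa_j\omega(\nu-\chi)+O(\varepsilon)$. Since $m\kappa_j\omega=|w_{ji}|$, the mean load on gate link $j$ is
$$z_j+\sum_i\max\{w_{ji},0\}-\sum_iw_{ji}z_i+O(\varepsilon).$$
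Its mean slope is $\tau_j$.

Every other level link on the tracks of gate $j$ is the output link, a sensor of a later ordinary gate, or a sensor of the return gate. Its slope is thus at most $\varepsilon\tau_j$. By (1), L perceives the cost of the positive track minus that of the negative track as
$$\tau_j\Big(z_j-c_j-\sum_iw_{ji}z_i+O(\varepsilon)\Big).$$
This difference is nonpositive if $z_j>0$ and nonnegative if $z_j'>0$. Together with $z_j+z_j'=1+O(\varepsilon)$, these conditions give the second equation of (12).

In particular, $(z_1,z_2)=\hat z+O(\varepsilon)$. Compare the flows with an exact run of the program on $\hat z$. Each gate at most doubles the largest earlier error and adds $O(\varepsilon)$. Since $z_0+P(z_0)=z_N+O(\varepsilon)$ by (8), we obtain (13). ∎

### 5.4. The Lower Bound

**Theorem 2.** *Fix a rational $\lambda\in(0,1)$ and a rational distribution on $\{\mathbf n,\mathbf a\}^2$ with $p_0,p_1,p_2>0$. Finding a BWE of a network with two incident-prone links is PPAD-complete, even if all slopes are strictly positive.*

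*Proof of Theorem 2.* Membership is Lemma 2. Given a program and $\delta$, build the network with $k=2$ and $P\equiv0$. In any BWE, (12) for the return gate gives $z_2=z_{N-1}+O(\varepsilon)$. By (13),
$$\|F(\hat z)-\hat z\|_\infty=2^NO(\varepsilon).$$
This is at most $\delta$ for an $\varepsilon$ of polynomial bit length. The network then has polynomial size, and $\hat z$ can be read from L's link flows. Lemma 3 gives hardness, and the observation after Lemma 1 makes all slopes positive. ∎

The module alone gives a result on deterministic traffic assignment, where each class has its own cost function of the total load on each link.

**Corollary 1.** *Finding a Wardrop equilibrium for two classes, each with its own origin and destination, is PPAD-hard even when their nonnegative, nondecreasing affine cost functions agree on all but two links.*

*Proof of Corollary 1.* Use only the module, with one state, $m=2$, and all $\kappa_j=1$. Drop $z_0$, and give the output and exit links zero excess. Make both gates 1 and 2 return gates, with $w_{1N}=w_{2,N-1}=1$. Class H sends $4h$ from $s$ to $u$, and class L sends $4h$ from $u$ to $s$. On gate links $j=1,2$, class H has slope $0$ and class L has slope $\tau_j$.

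As before, both classes cross monotonically, and each pin or strand carries at most $1+O(\varepsilon)$. Hence $(u,b)$ and the direct ascent are used. The proof of (12) now applies, with only its first two cases for strands. Thus $([z_1],[z_2])$ is a fixed point of $F$ up to $2^NO(\varepsilon)$, and Lemma 3 applies. ∎

## 6. Value of Information

We return to one incident-prone link. Let $F_1:[0,1]\to[0,1]$ be given by a linear circuit. Take a program for $(z_1,z_2)\mapsto(F_1(z_1),0)$, and build its network with $k=1$ and $P\equiv0$. Call $z=[z_0]$ the *position* of a BWE. By (13),
$$F_1(z)=z+2^NO(\varepsilon).\tag{14}$$

We need two lemmas. The first expresses the values of information in terms of the position.

**Lemma 4.** *Let $K_1=(1-p)\gamma/D$ and $K_0=2D-7S-p(2S-\gamma)+2SK_1$. A BWE with position $z$ satisfies*
$$V=\frac{K_1(2S+z)}{1-\lambda}+O(\varepsilon),\qquad W=C^0-K_0-K_1z+O(\varepsilon).$$

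*Proof of Lemma 4.* In the clear state, H uses detour 5 and pays $2D-7S$. In the blocked state, it uses detour 3 followed by the main link $(v,d)$, and pays
$$(D-S)+(D-g_4)=2D-9S+\gamma+O(\varepsilon).$$
Hence $C^{\mathrm H}=2D-7S-p(2S-\gamma)+O(\varepsilon)$.

Uninformed players on the main route pay the same as H in each state. Those on detour 4 pay $r_4+O(\varepsilon)$ more, which is $\gamma+O(\varepsilon)$ in the clear state and $O(\varepsilon)$ in the blocked state. Therefore $(1-\lambda)V=K_1X+O(\varepsilon)$. Now use $\bar C=C^{\mathrm H}+(1-\lambda)V$ and Proposition 2. ∎

The second lemma shows that an interval on which $F_1$ crosses the diagonal downward contains the position of an equilibrium.

**Lemma 5.** *Suppose $0\le z^-<z^+\le1$, $F_1(z^-)\ge z^-+\delta$, and $F_1(z^+)\le z^+-\delta$, where $\delta>0$. If $2^N\varepsilon/\delta$ is below a suitable inverse polynomial in $N$, then some BWE has its position in $[z^-,z^+]$.*

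*Proof of Lemma 5.* Let $P$ equal $0$ on $[z^-,z^+]$, $-2$ below $z^--\varepsilon$, and $2$ above $z^++\varepsilon$, interpolating linearly in between. The modified game has continuous perceived costs, so it has a BWE by Kakutani's theorem. Propositions 1–3 apply to this BWE.

Both $z_0$ and $1-z_N'$ lie in $[-O(\varepsilon),1]$. By (8), $|P(z_0)|<2$, so $z^--\varepsilon<z_0<z^++\varepsilon$. If $z_0>z^+$, then (13) and the Lipschitz bound give
$$z^+<z_0+P(z_0)=F_1(z^+)+2^NO(\varepsilon)<z^+,$$
which is impossible. The case $z_0<z^-$ is symmetric. Thus $z_0\in[z^-,z^+]$ and $P(z_0)=0$.

Now restore $P\equiv0$. In the clear state the exit link has load $S+z_0$, so its cost does not change. In the blocked state it is empty, and its cost rises because $P(-S)=-2$. Its perceived cost therefore rises for types $(\mathrm H,\mathbf a)$ and L, neither of which uses it. The profile remains a BWE. ∎

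In the two-route analysis of Liu, Amin, and Schwartz (2016), $V$ and $W$ are explicit functions of $\lambda$. On general networks they are not functions of $\lambda$ at all.

**Theorem 3.** *Fix rational $p,\lambda\in(0,1)$, and consider networks with one incident-prone link, allowing links of constant cost.*

1. *For every $n$, some network of size polynomial in $n$ has $2^n$ BWE with pairwise different values of $V$ and pairwise different values of $W$.*
2. *It is NP-hard to decide whether some BWE has $W$ at most a given rational number.*

*Proof of Theorem 3.* Let $T(z)=\min\{2z,2-2z\}$, and let $T^i$ be its $i$th iterate. Since $1/K_1$ is polynomially bounded, each choice of $\varepsilon$ below needs only polynomially many bits.

For item 1, take $F_1=T^{n+1}$. This map falls from 1 to 0 on each of the intervals
$$\Big[\frac{2i-1}{2^{n+1}},\frac{2i}{2^{n+1}}\Big],\qquad i=1,\dots,2^n.$$
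Lemma 5 with $\delta=2^{-n-1}$ gives a BWE with a position in each interval. The intervals are at least $2^{-n-1}$ apart, so Lemma 4 separates the values of $V$ and of $W$ when $\varepsilon$ is small enough.

For item 2, take a 3SAT formula on $n$ variables. Give variable $i$ the score $T^i(z)-\frac12$, and give its negation the opposite score. The score of a clause is the largest score of its literals. Let $\rho(z)$ be the minimum of $z-\frac12$, $1-z$, and all clause scores, and put
$$F_1(z)=\tfrac14+\tfrac34\big[2^{n+2}\rho(z)\big].$$
This map has a linear circuit of polynomial size.

If $\rho(z)>0$, the literals of positive score are consistent and satisfy all clauses. So for an unsatisfiable formula, $F_1\equiv\frac14$. By (14), every BWE then has position $\frac14+2^NO(\varepsilon)$.

Suppose instead that the formula has a satisfying assignment. Set $a_n=\frac34$ if variable $n$ is true, and $a_n=\frac14$ otherwise. For $i=n-1,\dots,0$, choose $a_i$ with $T(a_i)=a_{i+1}$. Take the preimage above $\frac12$ if $i=0$ or variable $i$ is true, and the other preimage otherwise.

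Each $a_i$ is an odd multiple of $2^{-(n+2-i)}$, so its distance from $0$, $\frac12$, and $1$ is at least $2^{-n-2}$. Hence $\rho(a_0)\ge2^{-n-2}$ and $F_1(a_0)=1$. Since $F_1(1)=\frac14$, Lemma 5 on $[a_0,1]$ gives a BWE with position at least $\frac12$.

By Lemma 4, for small enough $\varepsilon$ the formula is satisfiable exactly when some BWE has $W\le C^0-K_0-\frac38K_1$. This threshold is computable in polynomial time. ∎

## 7. Concluding Remarks

On general networks, the single incident-prone link assumed by Liu, Amin, and Schwartz (2016) marks the limit of efficient exact solution, unless PPAD admits polynomial-time algorithms. The cause is the belief structure. If population L accounted for the correlation between incidents and informed traffic, the same networks would be solved by the convex program (2) with $t=0$, and their equilibrium costs would be unique. Neglecting one covariance can create exponentially many equilibria, and neglecting two makes it PPAD-hard to find any.

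Our construction relies on incidents that raise a slope by an unbounded factor, on a perfectly accurate signal, and on a subnetwork that can be crossed in both directions. We do not know whether two incident-prone links remain hard for incidents of bounded severity, for signals with a fixed error rate, or on acyclic networks.

## References

Adsul B, Garg J, Mehta R, Sohoni M (2011) Rank-1 bimatrix games: A homeomorphism and a polynomial time algorithm. *Proc. STOC*.

Arnott R, de Palma A, Lindsey R (1991) Does providing information to drivers reduce traffic congestion? *Transportation Res. A* 25(5).

Braess D (1968) Über ein Paradoxon aus der Verkehrsplanung. *Unternehmensforschung* 12.

Chen X, Deng X (2009) On the complexity of 2D discrete fixed point problem. *Theoret. Comput. Sci.* 410(44).

Etessami K, Yannakakis M (2010) On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.* 39(6).

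Eyster E, Rabin M (2005) Cursed equilibrium. *Econometrica* 73(5).

Fearnley J, Goldberg PW, Hollender A, Savani R (2024) The complexity of computing KKT solutions of quadratic programs. *Proc. STOC*.

Itai A (1978) Two-commodity flow. *J. ACM* 25(4).

Jehiel P (2005) Analogy-based expectation equilibrium. *J. Econom. Theory* 123(2).

Klimm M, Warode P (2020) Complexity and parametric computation of equilibria in atomic splittable congestion games via weighted block Laplacians. *Proc. SODA*. arXiv:1811.08354.

Kozlov MK, Tarasov SP, Khachiyan LG (1980) The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.* 20(5).

Liu J, Amin S, Schwartz G (2016) Effects of information heterogeneity in Bayesian congestion games. arXiv:1603.08853.

Mahmassani HS, Jayakrishnan R (1991) System performance and user response under real-time information in a congested traffic corridor. *Transportation Res. A* 25(5).

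Mehta R (2014) Constant rank bimatrix games are PPAD-hard. *Proc. STOC*. arXiv:1402.3350.

Meunier F, Pradeau T (2019) Computing solutions of the multiclass network equilibrium problem with affine cost functions. *Ann. Oper. Res.* 274. arXiv:1412.6496.

Papadimitriou CH (1994) On the complexity of the parity argument and other inefficient proofs of existence. *J. Comput. System Sci.* 48(3).

Wu M, Amin S, Ozdaglar AE (2021) Value of information in Bayesian routing games. *Oper. Res.* 69(1). arXiv:1808.10590.

Wu M, Liu J, Amin S (2017) Informational aspects in a class of Bayesian congestion games. *Proc. American Control Conference*.
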